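# Battery Market Power with Nonlinear Supply: Tight Efficiency Bounds under Price Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batteries that maximize profit and move prices save less generation cost than centrally dispatched ones. With a linear supply curve and $n$ competing batteries, the ratio of the two savings, called the Price of Anarchy, is known to be at most $1+1/(n(n+2))$. We extend this guarantee to nonlinear supply curves in a two-settlement market with arbitrarily correlated demand. We assume price convergence: day-ahead prices equal expected real-time prices.

If the slope of the supply curve varies by a factor of at most $\kappa$, every pure equilibrium among $n$ batteries without capacity limits has Price of Anarchy at most $1+\kappa(1+\ln\kappa)/(n(n+2\kappa))$. This bound and a companion lower bound are attained for every $n$ and $\kappa$. For polynomial curves with positive slope and degree at most $d$, the worst case for fixed $n$ is $1+(2+o(1))\ln d/n$. Price convergence cannot be dropped: without it, a single battery can raise generation cost. Finally, for one battery in a single-settlement market with supply curve $u^d$, we prove a conjecture of Jiang, Nie, and Skoulakis on the exact worst case under deterministic demand. Under stochastic demand, the worst case in that market has order $\log d$.

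## 1. Introduction

Grid-scale batteries buy electricity when it is cheap and sell it when it is expensive. These trades replace costly generation with cheaper generation, but they also narrow the price spread on which the battery earns its profit. A large private battery therefore trades less than a system operator would like.

Anunrojwong, Balseiro, Besbes, and Xu (2024), henceforth ABBX, show that the resulting loss is small when the inverse supply curve is linear. Their Price of Anarchy (PoA) is the cost saved by centralized batteries divided by the cost saved by strategic ones. It lies between $9/8$ and $4/3$ for one battery, and it is at most $1+1/(n(n+2))$ for $n$ batteries.

Actual supply curves have kinks and steepen at high demand, which is when batteries discharge. This matters for efficiency: Jiang, Nie, and Skoulakis (2026), henceforth JNS, show that PoA is unbounded over convex supply curves. The two results leave the following question open:

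> *How much efficiency can strategic batteries lose for a given amount of nonlinearity in supply, and how much of it does competition recover?*

We answer this question exactly when nonlinearity is measured by the variation in slope, and asymptotically when it is measured by polynomial degree. The answer requires day-ahead and expected real-time prices to agree, a condition that the linear theory does not need.

### 1.1. Summary of Main Contributions

**Tight Bounds for Nonlinear Supply.** Suppose that prices converge and that the slopes of the supply curve differ by a factor of at most $\kappa$. Theorem 1 shows that every pure equilibrium among $n$ batteries without capacity limits satisfies
$$
1+\frac{1}{\kappa\left[3+\ln\kappa+4\sqrt\kappa\,(n-1)+\kappa(n-1)^2\right]}\le \mathrm{PoA}\le 1+\frac{\kappa(1+\ln\kappa)}{n(n+2\kappa)} .
$$
Both bounds are attained for every $n$ and $\kappa$. They allow any horizon, any demand correlation, any positive share of fast generators, and curves that are neither convex nor differentiable. At $\kappa=1$ both equal the upper bound of ABBX.

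**Polynomial Supply.** Nonlinear polynomials have unbounded slope ratios and need a separate argument. For polynomials with positive slope and degree at most $d$, Theorem 2 gives an explicit bound in the same market. It equals the bound of ABBX at $d=1$. For fixed $n$ it grows like $2\ln d/n$, and the constant $2$ is optimal.

**The Role of Price Convergence.** The baseline market of ABBX clears mean demand day-ahead and has no virtual bidders. Theorem 3 shows that their guarantee does not extend to nonlinear curves in that market. For every nonlinear polynomial with positive slope, some demand distribution makes a strategic battery worse than no battery. If at least 85% of generation is fast, this can happen with slope ratio arbitrarily close to one.

**Operating Constraints and Monomial Supply.** For a single battery, a bound logarithmic in $\kappa$ survives arbitrary convex operating constraints. So does a bound logarithmic in $d$ when there is a single settlement (Theorem 4). For one battery, one settlement, and the curve $u^d$, Theorem 5 proves the exact constant conjectured by JNS under deterministic demand. It also shows that no degree-independent bound holds under stochastic demand.

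### 1.2. Related Work

**Efficiency of Strategic Storage.** We take the market primitives and the PoA metric from ABBX, whose guarantees assume linear supply and whose treatment of nonlinear curves is numerical. JNS study a single-settlement model and extend the linear bounds to continuous time and convex constraints. Their nonlinear results concern one battery facing deterministic two-level demand. In that setting they prove unboundedness for convex curves and convex polynomials, an upper bound of $2$ for monomials, and the exact value $27/19$ for the quadratic monomial. Their open directions include competition under nonlinear prices, tight bounds for every degree, and stochastic demand. Our results address each of these three.

**Cournot Competition with Nonlinear Demand.** For a single good, Anderson and Renault (2003) bound deadweight loss through the curvature of demand. Tsitsiklis and Xu (2014) bound efficiency under convex demand through a ratio of slopes, and our parameter $\kappa$ follows theirs. Condorelli and Szentes (2022) characterize the surplus outcomes of Cournot markets with identical firms. We borrow from this literature the observation that residual demand lies below a unit-elastic curve at equilibrium. A unit-elastic segment also drives the unboundedness example of JNS. Battery strategies, however, are stochastic processes, and the efficient policy need not be a multiple of the equilibrium policy. Lemmas 2 and 3 reduce this problem to one dimension without losing the sharp constants.

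**Sequential Markets and Virtual Bidding.** Price convergence is a familiar feature of stochastic market clearing (Pritchard, Zakeri, and Philpott 2010) and of competitive virtual bidding (Kazempour and Hobbs 2018). Sioshansi (2014) finds that storage can reduce welfare when generators are strategic. In our Theorem 3, generators bid their true costs, and the harm comes from the gap between the two settlements.

## 2. Model

**Demand and Generators.** A day has $T$ periods. Net demand $D=(D_1,\dots,D_T)$ has an arbitrary joint distribution with means $\mu_t$. The inverse supply curve $P:\mathbb R\to\mathbb R$ is strictly increasing, and $C(u)=\int_0^uP$. A fraction $k_f\in(0,1]$ of generators is fast and can adjust in real time (RT). The remaining fraction $k_s=1-k_f$ is committed day-ahead (DA).

We consider two classes of curves. A curve has *slope ratio at most $\kappa$* if, for some $\beta>0$,
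$$
\beta\le\frac{P(u)-P(v)}{u-v}\le L:=\kappa\beta\qquad\text{for all }u\ne v .
$$
For such curves, demands and policies are square integrable. For polynomial curves of degree $d$, they have finite moments of order $d+1$.

**Battery Participation.** Each battery $b\in\{1,\dots,n\}$ chooses deterministic DA discharges $z^{DA}_{b,t}$ and RT adjustments $z^{RT}_{b,t}(D_1,\dots,D_t)$. Each of the two sequences sums to zero over the day, almost surely. The physical dispatch $q_b=z_b^{DA}+z_b^{RT}$ thus ranges over the linear space $\mathcal Q$ of nonanticipative, balanced policies. Aggregate dispatch is $Q=\sum_bq_b$.

**Price Formation.** Let $v_t$ be the quantity that virtual bidders sell day-ahead and buy back in real time. Define the DA and RT generation levels
$$
a_t=\mu_t-\sum_bz^{DA}_{b,t}-v_t,\qquad r_t=a_t+\frac1{k_f}\Big(D_t-\mu_t-\sum_bz^{RT}_{b,t}+v_t\Big).
$$
They satisfy $k_sa_t+k_fr_t=D_t-Q_t$. The DA price is $P(a_t)$, the RT price is $P(r_t)$, and generation cost is $\sum_t\big(k_sC(a_t)+k_f\mathbb E\,C(r_t)\big)$.

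The baseline market of ABBX has $v=0$. Except in Section 5, we assume *price convergence*: for every profile of battery policies, $v_t$ adjusts so that
$$
P(a_t)=\mathbb E\,P(r_t). \tag{1}
$$
Substitute $r_t=(D_t-Q_t-k_sa_t)/k_f$. The difference of the two sides of (1) is then continuous and strictly increasing in $a_t$, and it changes sign. Hence $Q$ determines the levels $g(Q)=(a,r)$ uniquely.

**Profit and Storage Value.** Write $\lambda_t(Q)=P(r_t)$ and $\lambda\cdot h=\sum_t\mathbb E[\lambda_th_t]$. By (1), battery $b$ earns $\lambda(Q)\cdot q_b$ in expectation across the two settlements. An *equilibrium* is a pure Nash equilibrium of this game in policies.

Let $W(Q)$ be the generation cost saved relative to $Q=0$, and let $W^*=\sup_{\mathcal Q}W$. Denote the no-battery, centralized, and decentralized regimes by NB, CN, and DCN. When $W^*>0$, an equilibrium with aggregate dispatch $X$ has
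$$
\mathrm{PoA}=\frac{\mathrm{Cost(NB)}-\mathrm{Cost(CN)}}{\mathrm{Cost(NB)}-\mathrm{Cost(DCN)}}=\frac{W^*}{W(X)} .
$$

### 2.1. Discussion of Model Assumptions

**Price Convergence.** Condition (1) is part of market clearing. It holds in all three regimes and after any deviation. It describes competitive arbitrageurs who anticipate battery policies or, by Lemma 1, an operator who commits slow generation to minimize expected cost. With linear supply, it yields the PoA that ABBX obtain as the number of virtual bidders grows. When $k_f=1$, we have $\lambda_t=P(D_t-Q_t)$, which we call the *single-settlement market*.

**Equilibrium.** Nonlinear supply can make profits nonconcave, and we claim neither existence nor uniqueness of equilibrium in general. Our bounds hold at every equilibrium, and each of our examples has one.

## 3. Prices, Storage Value, and Unilateral Deviations

Equilibria have no closed form under nonlinear supply. This section gives two facts that replace one.

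### 3.1. Prices as Marginal Values

Consider pairs $\xi=(\alpha,\rho)$ with $\alpha\in\mathbb R^T$ deterministic and $\rho$ random. Functions and products of pairs are taken componentwise, and
$$
\mathsf A[\xi]:=\sum_t\big(k_s\alpha_t+k_f\mathbb E\rho_t\big).
$$
Call $\xi$ a *split* of $h$ if $k_s\alpha+k_f\rho=h$. Thus $g(Q)$ is a split of $D-Q$, and generation cost is $\mathsf A[C(g(Q))]$. Let $B(v,u)=C(v)-C(u)-P(u)(v-u)\ge0$.

**Lemma 1 (Marginal Values).** *The pair $g(Q)$ minimizes $\mathsf A[C(\cdot)]$ over splits of $D-Q$. For all $Q,h\in\mathcal Q$,*
$$
W(Q)+\lambda(Q)\cdot h-W(Q+h)=\mathsf A\big[B(g(Q+h),g(Q))\big]\ge0. \tag{2}
$$

*Proof.* If $\xi$ is a split of $h$, then (1) and the fact that $\alpha$ is deterministic give
$$
\mathsf A[P(g(Q))\,\xi]=\sum_t\mathbb E\big[\lambda_t(Q)(k_s\alpha_t+k_f\rho_t)\big]=\lambda(Q)\cdot h .
$$
Hence every split $g'$ of $D-Q-h$ satisfies
$$
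\mathsf A[C(g')]=\mathsf A[C(g(Q))]-\lambda(Q)\cdot h+\mathsf A[B(g',g(Q))]. \tag{3}
$$
Take $h=0$ for the first claim and $g'=g(Q+h)$ for the second. ∎

By (2), $W$ is concave with supergradient $\lambda$. In particular, $W(Q+h)-W(Q)=\int_0^1\lambda(Q+sh)\cdot h\,ds$.

### 3.2. Deviations along a Ray

Fix an equilibrium $(x_1,\dots,x_n)$ with aggregate $X$ and profits $\pi_b=\lambda(X)\cdot x_b$.

**Lemma 2 (Ray Deviations).** *We have $\pi_b\ge0$ and $W(X)\ge\sum_b\pi_b$. Fix $b$, let $Z=X-x_b$, and let $e\in\mathcal Q$.*

*(a) For every $s>0$, $\lambda(Z+se)\cdot e\le\pi_b/s$.*

*(b) If $s\,\lambda(X)\cdot e\le\pi_b$, then $W(Z+se)\le W(X)$.*

*(c) If $\pi_b>0$ and $W(y)>W(X)$, then*
$$
W(y)-W(X)\le\pi_b\ln\Big(1+\frac{\lambda(X)\cdot(y-X)}{\pi_b}\Big).
$$

*Proof.* An idle battery earns zero, so $\pi_b\ge0$. Taking $Q=X$ and $h=-X$ in (2) gives $W(X)\ge\sum_b\pi_b$. Part (a) says that deviating to $se$ is unprofitable. Part (b) follows from (2), which gives $W(Z+se)\le W(X)+s\lambda(X)\cdot e-\pi_b$.

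For (c), let $u=\lambda(X)\cdot(y-X)$, which is positive by (2). Put $e=y-Z$, so that $\lambda(X)\cdot e=\pi_b+u$. Apply (b) at $s=\pi_b/(\pi_b+u)$, and integrate (a) from there to $s=1$. ∎

Concavity alone bounds the forgone saving by $\lambda(X)\cdot(y-X)$. Equilibrium improves this to a logarithm, because a battery can abandon its position and supply any fraction of what its rivals leave undone.

## 4. Comparing Generation Costs under Nonlinear Supply

**Theorem 1 (Cost Comparisons).** *Suppose that prices converge and that $P$ has slope ratio at most $\kappa$. At every equilibrium among $n$ batteries, $\mathrm{Cost(NB)}\ge\mathrm{Cost(DCN)}\ge\mathrm{Cost(CN)}$. If $\mathrm{Cost(NB)}>\mathrm{Cost(CN)}$, then $\mathrm{Cost(NB)}>\mathrm{Cost(DCN)}$ and*
$$
1+\frac{1}{\kappa\left[3+\ln\kappa+4\sqrt\kappa\,(n-1)+\kappa(n-1)^2\right]}\le \mathrm{PoA}\le 1+\frac{\kappa(1+\ln\kappa)}{n(n+2\kappa)} .
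$$
*For every $n$, $\kappa$, and $k_f$, each bound is attained at an equilibrium of a deterministic two-period market.*

The proof uses the Hilbert norm on $\mathcal Q$ given by
$$
\|h\|^2=\min_{\xi\text{ a split of }h}\mathsf A[\xi^2]=\sum_t\Big((\mathbb Eh_t)^2+\frac{\mathrm{Var}(h_t)}{k_f}\Big).
$$
The minimum is attained at $\alpha=\mathbb Eh$. Let $\nabla W(Q)\in\mathcal Q$ represent prices in the associated inner product, so that $\langle\nabla W(Q),h\rangle=\lambda(Q)\cdot h$. Appendix A.1 proves the following lemma.

**Lemma 3 (Price Impact).** *If $P$ has slope ratio at most $\kappa$, then*
$$
\tfrac\beta2\|h\|^2\le W(Q)+\langle\nabla W(Q),h\rangle-W(Q+h)\le\tfrac L2\|h\|^2. \tag{4}
$$
*The map $\nabla W$ is $L$-Lipschitz, and $\langle\nabla W(Q)-\nabla W(Q+h),h\rangle\ge\beta\|h\|^2$. At an equilibrium, $G=\nabla W(X)$ satisfies, for every $b$,*
$$
\|G\|^2\le L\pi_b,\qquad \beta\|x_b\|^2\le\pi_b. \tag{5}
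$$

*Proof of Theorem 1.* The cost ranking follows from Lemma 2 and the definition of $W^*$. Suppose $W^*>0$. If $G=0$, then $X$ maximizes $W$ and (5) forces $X=0$, a contradiction. So $G\ne0$, every $\pi_b$ is positive by (5), and $W(X)>0$.

*Upper bound.* Let $b$ have the smallest profit, denoted $\pi$, and let $Z=X-x_b$. We compare both the realized and the forgone saving with $\pi$.

Since $\langle G,X\rangle\ge n\pi$ and $\|G\|^2\le L\pi$, we have $\|X\|^2\ge n^2\pi/L$. By (4) with $Q=X$ and $h=-X$,
$$
W(X)\ge\langle G,X\rangle+\tfrac\beta2\|X\|^2\ge\pi\Big(n+\frac{n^2}{2\kappa}\Big). \tag{6}
$$

Take any $y$ with $W(y)>W(X)$, and write $y=Z+s_ye$ with $\|e\|=1$ and $s_y\ge0$. Define
$$
f(s)=W(Z+se),\qquad s_0=\sqrt{\pi/L},\qquad s_1=\sqrt{\pi/\beta}.
$$
For $0\le s\le s_0$, (5) gives $s\langle G,e\rangle\le\pi$, so $f(s)\le W(X)$ by Lemma 2(b). In particular, $s_y>s_0$. Lemma 2(a) gives $f'(s)\le\pi/s$. For $s\ge s_1$, Lemma 3 then gives $f'(s)\le\pi/s_1-\beta(s-s_1)$. Therefore
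$$
W(y)-W(X)\le f(s_y)-f(s_0)\le\pi\ln\frac{s_1}{s_0}+\frac{\pi^2}{2\beta s_1^2}=\frac\pi2(1+\ln\kappa). \tag{7}
$$
Take the supremum over $y$ and divide by (6).

*Lower bound.* Let $\sigma=\|G\|^2/\beta$. Taking $h=G/L$ in (4) gives
$$
W^*-W(X)\ge\frac{\sigma}{2\kappa}. \tag{8}
$$
By (5), $\beta\|x_b\|^2\le\pi_b\le\|G\|\|x_b\|$. Hence $\|x_b\|\le\sqrt{\sigma/\beta}$ and $\pi_b\le\sigma$ for every $b$.

Fix $b$ and let $Z=X-x_b$. The derivative of $s\mapsto W(Z+sx_b)$ is $\kappa\sigma$-Lipschitz, and it is at most $\sigma/s$ by Lemma 2(a). It is thus at most $\sigma(2\sqrt\kappa-\kappa s)$ for $s\le1/\sqrt\kappa$. Integrating over $[0,1]$,
$$
W(X)-W(Z)\le\frac\sigma2(3+\ln\kappa).
$$
Deviating to $\nabla W(Z)/(2L)$ earns at least $\|\nabla W(Z)\|^2/(4L)$, so $\|\nabla W(Z)\|\le2\sqrt{L\sigma}$. Also $\|Z\|\le(n-1)\sqrt{\sigma/\beta}$. By (4),
$$
W(Z)\le\langle\nabla W(Z),Z\rangle+\tfrac L2\|Z\|^2\le\frac\sigma2\big(4\sqrt\kappa\,(n-1)+\kappa(n-1)^2\big).
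$$
Adding the last two displays and comparing with (8) proves the lower bound.

*Tightness.* Let $\varphi$ be continuous and strictly decreasing, with $\varphi(2\bar Q-Q)=-\varphi(Q)$ for some $\bar Q>0$. Consider the market
$$
T=2,\qquad D=(2\bar Q+1,\,1),\qquad P(u)=\tfrac12\varphi(2\bar Q+1-u). \tag{9}
$$
Demand is deterministic, so (1) gives $a=r$. Identify a policy with its first-period discharge. The price spread is $P(D_1-Q)-P(D_2+Q)=\varphi(Q)$. Battery $b$ earns $q_b\varphi(Q)$, and $W(Q)=\int_0^Q\varphi$.

Take $\varphi(Q)=\psi(Q-n+1)$, where $\psi$ is one of
$$
\psi_{+}(s)=\begin{cases}1+(1-s)/\kappa,&s\le1,\\ 1/s,&1\le s\le\sqrt\kappa,\\ (2\sqrt\kappa-s)/\kappa,&\sqrt\kappa\le s\le2\sqrt\kappa,\end{cases}
\qquad
\psi_{-}(s)=\begin{cases}2\sqrt\kappa-\kappa s,&s\le1/\sqrt\kappa,\\ 1/s,&1/\sqrt\kappa\le s\le1,\\ 1-\kappa(s-1),&1\le s\le1+1/\kappa.\end{cases}
$$
Extend each function by odd reflection about its zero. Both have slope ratio $\kappa$, and both satisfy $s\psi(s)\le1=\psi(1)$ for all $s$. So it is an equilibrium for each battery to discharge one unit. With $\psi_+$, the realized saving is $n+n^2/(2\kappa)$ and the forgone saving is $(1+\ln\kappa)/2$. With $\psi_-$, they are $[3+\ln\kappa+4\sqrt\kappa(n-1)+\kappa(n-1)^2]/2$ and $1/(2\kappa)$. ∎

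Theorem 1 shows that nonlinearity delays the benefit of competition. When $n$ is much smaller than $\kappa$, the worst-case excess PoA is about $(1+\ln\kappa)/(2n)$. The $1/n^2$ decay of the linear model takes over only when $n$ exceeds roughly $2\kappa$. Table 1 gives magnitudes.

| | $n=1$ | $n=2$ | $n=5$ | $n=20$ |
|---|---|---|---|---|
| $\kappa=1$ | 1.333 | 1.125 | 1.029 | 1.002 |
| $\kappa=2$ | 1.677 | 1.282 | 1.075 | 1.007 |
| $\kappa=10$ | 2.573 | 1.751 | 1.264 | 1.041 |
| $\kappa=100$ | 3.789 | 2.387 | 1.547 | 1.127 |

*Table 1. Worst-case Price of Anarchy by slope ratio and number of batteries.*

### 4.1. Extension to Polynomial Supply Curves

Let $\Lambda_d=m(m+1)$, where $m=\lceil(d+1)/2\rceil$.

**Theorem 2 (Polynomial Supply).** *Suppose that prices converge, that $P$ is a polynomial of degree at most $d$ with $P'>0$ on $\mathbb R$, and that $W^*>0$. Every equilibrium among $n$ batteries has identical physical dispatches and satisfies*
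$$
\mathrm{PoA}\le1+\frac{\Lambda_d\,\min\{\Lambda_d/4,\ \ln(1+\Lambda_d)\}}{n(n+\Lambda_d)} .
$$
*For fixed $n$ and $k_f$, the supremum of PoA over such markets and equilibria is $1+(2+o(1))\ln d/n$ as $d\to\infty$.*

The proof is in Appendices A.2 and A.3. Since $\Lambda_1=2$, the bound equals $1+1/(n(n+2))$ for linear supply. For cubic supply it is $1+9/(n(n+6))$. At every fixed degree, the worst-case excess PoA therefore vanishes at rate $1/n^2$.

## 5. The Role of Price Convergence

We now remove condition (1) and set $v=0$, as in the baseline market of ABBX. With linear supply, they prove that a strategic battery never raises generation cost there.

**Theorem 3 (No Price Convergence).** *Consider one battery in the market with $v=0$.*

*(a) Let $k_f\in(0,1]$, and let $P$ be any nonlinear polynomial with $P'>0$ on $\mathbb R$. For some two-period demand distribution, $\mathrm{Cost(DCN)}>\mathrm{Cost(NB)}$.*

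*(b) Let $k_f\ge0.85$ and $\kappa>1$. The same conclusion holds for some convex curve with slope ratio at most $\kappa$.*

*In both cases, profit-maximizing policies exist and all of them raise cost.*

*(c) If demand is deterministic and $P$ has slope ratio at most $\kappa$, then $\mathrm{Cost(DCN)}\le\mathrm{Cost(NB)}$, and $\mathrm{PoA}\le2+\frac12\ln\kappa$ whenever it is defined.*

Appendix B gives the proof. In (a), the RT market operates on a steeper part of the curve than the DA market. The battery takes a DA position, moves RT prices with a wasteful physical trade, and closes the rest of its position at a profit. In (b), curvature creates an expected RT premium, and trading on that premium pulls physical dispatch in the wrong direction.

Both examples use highly variable net demand that can be negative, so they are worst-case statements. Part (c) shows that a single battery can do harm only when curvature is combined with uncertainty.

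## 6. Extensions

We restore price convergence and consider a single battery. Proofs are in Appendix C.

### 6.1. Operating Constraints

Let the battery and the planner both choose from a convex set $\mathcal K\subseteq\mathcal Q$ containing $0$. This covers power, state-of-charge, and ramping limits. We now take $W^*=\sup_{\mathcal K}W$ and assume that it is positive.

**Theorem 4 (Operating Constraints).** *The following bounds hold at every profit-maximizing policy in $\mathcal K$.*

*(a) If $P$ has slope ratio at most $\kappa$, then $\mathrm{PoA}\le2+\frac12\ln\kappa$.*

*(b) Suppose that $k_f=1$ and that $D_t-q_t$ lies in an interval $I$ for all $t$ and all $q\in\mathcal K$. If $P$ agrees on $I$ with an increasing polynomial of degree at most $d$, then $\mathrm{PoA}\le1+\ln(1+\Lambda_d)$. If also $I\subseteq[0,\infty)$ and the coefficients are nonnegative, then $\mathrm{PoA}\le1+\ln(d+2)$.*

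The bound in (a) exceeds the unconstrained worst case of Theorem 1 by less than $3/4$. Part (b) needs the polynomial to be increasing only on the operating range, so it includes even degrees.

### 6.2. Monomial Supply Curves

Following JNS, let $k_f=1$, let demand lie in $[0,1]$, and let $P(u)=u^d$ on that interval. The only constraint besides balance and nonanticipativity is $0\le D_t-q_t\le1$. Periods may have unequal lengths $\tau_t>0$, which weight every sum over $t$.

For deterministic two-level demand, JNS (Theorems 6 and 11) place the worst-case PoA between
$$
\rho_d:=\Big(1-\big(\tfrac d{d+1}\big)^{d+1}\Big)^{-1}
$$
and $2$. They conjecture that $\rho_d$ is the exact value, and they prove this for $d\le2$.

**Theorem 5 (Monomial Supply).** *Consider this single-battery market with $d\ge2$ and $W^*>0$.*

*(a) For every deterministic demand profile, with any number of periods, $\mathrm{PoA}\le\rho_d<e/(e-1)$.*

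*(b) The supremum of PoA over stochastic demand is $\Theta(\log d)$, already for $T=2$.*

Together with the lower bound of JNS, part (a) proves their conjecture. Part (b) shows that their degree-independent bound depends on demand being known. Under uncertainty, the battery commits to a charge before it sees peak demand. Averaging over peak scenarios can then produce a nearly unit-elastic price spread.

## 7. Conclusion

The efficiency guarantee for strategic batteries extends well beyond linear supply, provided that day-ahead and expected real-time prices agree. For a fixed number of batteries, the worst-case loss grows only logarithmically in the slope ratio or the polynomial degree. For the slope ratio, both extremes of the Price of Anarchy are now known exactly. Without price convergence, curvature and uncertainty together can make a strategic battery worse than no battery.

Two questions remain open. First, the extremal curves in Theorem 1 are not convex when $\kappa>1$, so convexity may permit better constants. Second, our results on competition assume no capacity limits and concern pure equilibria. Capacity limits restrict the deviations used in Lemma 2, and they may weaken the effect of competition.

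## References

Anderson SP, Renault R (2003) Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory* 113:253–264.

Anunrojwong J, Balseiro SR, Besbes O, Xu B (2024) Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685. We refer to the revised, $T$-period version.

Bauschke HH, Combettes PL (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.

Condorelli D, Szentes B (2022) Surplus sharing in Cournot oligopoly. *Theoretical Economics* 17:955–975.

Davis PJ, Rabinowitz P (1984) *Methods of Numerical Integration*, 2nd ed. Academic Press.

Jiang Z, Nie X, Skoulakis S (2026) The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660.

Kazempour J, Hobbs BF (2018) Value of flexible resources, virtual bidding, and self-scheduling in two-settlement electricity markets with wind generation, Part I. *IEEE Transactions on Power Systems* 33(1).

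Pritchard G, Zakeri G, Philpott A (2010) A single-settlement, energy-only electric power market for unpredictable and intermittent participants. *Operations Research* 58:1210–1219.

Sioshansi R (2014) When energy storage reduces social welfare. *Energy Economics* 41:106–116.

Tsitsiklis JN, Xu Y (2014) Efficiency loss in a Cournot oligopoly with convex market demand. *Journal of Mathematical Economics* 53:46–58.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 3

The slope bounds give $\frac\beta2(v-u)^2\le B(v,u)\le\frac L2(v-u)^2$. Since $g(Q)-g(Q+h)$ is a split of $h$, (2) yields the left inequality in (4). For the right inequality, let $\xi$ be the split of $h$ with $\mathsf A[\xi^2]=\|h\|^2$. Apply (3) to $g'=g(Q)-\xi$, and use that $g(Q+h)$ costs no more than $g'$.

By (4), $W$ is Fréchet differentiable with gradient $\nabla W$. Adding the left inequality at $(Q,h)$ and at $(Q+h,-h)$ gives the monotonicity claim.

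We use the following standard result (Bauschke and Combettes 2017, Theorem 18.15). If a differentiable concave function on a Hilbert space satisfies the right inequality in (4), then its gradient is $L$-Lipschitz and
$$
\|\nabla W(Q)-\nabla W(Q+h)\|^2\le L\,\langle\nabla W(Q)-\nabla W(Q+h),h\rangle .
$$

Fix $h\in\mathcal Q$ and $\varepsilon>0$, and let $w=(G-\nabla W(X+\varepsilon h))/\varepsilon$. The last display says that $\|w-Lh/2\|\le L\|h\|/2$. Since deviating to $x_b+\varepsilon h$ is unprofitable,
$$
\langle G,h\rangle\le\langle w,x_b\rangle+\varepsilon\langle w,h\rangle\le\tfrac L2\langle h,x_b\rangle+\tfrac L2\|h\|\|x_b\|+\varepsilon L\|h\|^2 .
$$
Let $\varepsilon\downarrow0$ and take $h=G-Lx_b/2$. This gives $\|G-Lx_b/2\|\le L\|x_b\|/2$, which is equivalent to $\|G\|^2\le L\pi_b$.

Finally, deviating to $(1-\varepsilon)x_b$ earns at least $(1-\varepsilon)(\pi_b+\varepsilon\beta\|x_b\|^2)$. This cannot exceed $\pi_b$. Letting $\varepsilon\downarrow0$ gives $\beta\|x_b\|^2\le\pi_b$. ∎

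### A.2. Proof of the Upper Bound in Theorem 2

Write $\Lambda=\Lambda_d$. We first bound $B$ from below, then describe price impact at the equilibrium, and then apply Lemma 2.

*A quadrature inequality.* The Gauss–Lobatto rule on $[0,1]$ with $m+1$ nodes has positive weights and is exact up to degree $2m-1$. Each endpoint is a node with weight $1/(m(m+1))$ (Davis and Rabinowitz 1984). Hence
$$
B(v,u)=(v-u)^2\int_0^1(1-s)P'(u+s(v-u))\,ds\ \ge\ \frac{P'(u)(v-u)^2}{\Lambda}, \tag{10}
$$
because the integrand is nonnegative and has degree at most $d\le2m-1$.

*Price impact.* Let $g=g(X)=(a,r)$ and $\lambda=\lambda(X)$. Along the line $X+sh$, equation (1) is polynomial in $(s,a_t)$ and has positive derivative in $a_t$. By the implicit function theorem, $\xi^h=(\alpha,\rho):=-\frac{d}{ds}g(X+sh)\big|_{s=0}$ exists. It is the unique split of $h$ with $P'(a_t)\alpha_t=\mathbb E[P'(r_t)\rho_t]$ for all $t$, so it is linear in $h$. Define
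$$
H(h,h'):=-\tfrac{d}{ds}\,\lambda(X+sh)\cdot h'\,\big|_{s=0}=\sum_t\mathbb E[P'(r_t)\rho_th'_t].
$$
The relation between $\alpha$ and $\rho$ shows that $H(h,h')=\mathsf A[P'(g)\,\xi^h\xi']$ for every split $\xi'$ of $h'$. Taking $\xi'=\xi^{h'}$ shows that $H$ is symmetric and positive definite. By Cauchy–Schwarz, $H(h,h)\le\mathsf A[P'(g)\,\xi^2]$ for every split $\xi$ of $h$. Apply this to $\xi=g-g(X+h)$ and use (2) and (10):
$$
W(X+h)-W(X)\le\lambda\cdot h-H(h,h)/\Lambda. \tag{11}
$$

*The bound.* Battery $b$'s first-order condition is $\lambda\cdot h=H(x_b,h)$ for all $h\in\mathcal Q$. So all batteries have the same dispatch $x$ and the same profit $\pi=H(x,x)$. If $\pi=0$, then $X=0$ and (11) gives $W^*=0$. Thus $\pi>0$. Taking $h=-X$ in (11) yields
$$
W(X)\ge\pi\,(n+n^2/\Lambda).
$$
Suppose $W(X+h)>W(X)$, and let $u=\lambda\cdot h=H(x,h)$. Cauchy–Schwarz gives $u^2\le\pi H(h,h)$, so
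$$
0<W(X+h)-W(X)\le u-\frac{u^2}{\Lambda\pi}\le\frac{\Lambda\pi}4 .
$$
In particular, $u<\Lambda\pi$, and Lemma 2(c) also gives $W(X+h)-W(X)\le\pi\ln(1+\Lambda)$. Divide the smaller of the two bounds by the lower bound on $W(X)$. ∎

### A.3. Proof of Asymptotic Tightness in Theorem 2

For fixed $n$, the upper bound is $1+(2+o(1))\ln d/n$. To match it, we build a polynomial price spread that is nearly unit-elastic over a range of length proportional to $d^2$.

**Lemma A.1 (Relative Approximation).** *Let $R_0$ be positive and continuous on $[0,\infty)$, and let $(1+w)^2R_0(w)$ have a positive finite limit as $w\to\infty$. For every $\eta>0$ there is a constant $K$ with the following property. For every $M\ge1$, some polynomial $R$ of degree at most $K\sqrt M$ is positive on $\mathbb R$ and satisfies $|R/R_0-1|\le\eta$ on $[0,M]$.*

*Proof.* Put $\zeta=1/(1+w)$ and write $\sqrt{R_0(w)}=\zeta\chi(\zeta)$. The function $\chi$ extends to a positive continuous function on $[0,1]$. Let $\hat\chi$ be a polynomial that approximates it uniformly.

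We use the classical Chebyshev approximation of a reciprocal. With $\mathsf T_N$ the Chebyshev polynomial, set
$$
E(w)=\frac{\mathsf T_N(1-2w/M)}{\mathsf T_N(1+2/M)},\qquad F(w)=\frac{1-E(w)}{1+w},\qquad N=\lceil K_0\sqrt M\rceil .
$$
Since $E(-1)=1$, $F$ is a polynomial. Since $\mathsf T_N(1+x)\ge1+N^2x$ for $x\ge0$, we have $|E|\le1/(2K_0^2)$ on $[0,M]$. The polynomial $p=F\,\hat\chi(F)$ satisfies
$$
\frac{p}{\sqrt{R_0}}=\frac{(1-E)\,\hat\chi(\zeta(1-E))}{\chi(\zeta)} .
$$
Choose $\hat\chi$ and then $K_0$, both independently of $M$, so that $|p^2/R_0-1|\le\eta/2$ on $[0,M]$. Let $R$ be $p^2$ plus a sufficiently small positive constant. Its degree is at most $2N(1+\deg\hat\chi)$. ∎

Fix $\delta\in(0,1)$ and let $j=2n$. Choose a $C^1$ function $\psi_0$ on $[-j,\infty)$ with
$$
\psi_0'<0,\qquad\psi_0\le1+\delta,\qquad\psi_0(1)=1,\qquad\psi_0(s)=\frac{1-\delta}{s}\ \text{ for }s\ge1+\delta .
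$$
Apply Lemma A.1 to $R_0(w)=-\psi_0'(w-j)$ with $\eta=\delta/4$. For large $d$, take $M=((d-1)/K)^2$ and define
$$
\psi(s)=\int_{s+j}^{M-s-j}R(w)\,dw,\qquad\bar s=M/2-j .
$$
Then $\psi$ is a polynomial of degree at most $d$. It has negative derivative on $\mathbb R$ and is odd about $\bar s$. On $[-j,\bar s]$, it lies between $1-\eta$ and $1+\eta$ times $\psi_0(s)-\psi_0(2\bar s-s)$.

For large $d$ we have $\psi(1)>1-\delta/2$. On the other hand, $s\psi(s)\le(1+\eta)(1-\delta)<1-\delta/2$ for $s\ge1+\delta$, and $s\psi(s)\le0$ for $s\le0$. So $s\psi(s)$ has a global maximizer $x\in(0,1+\delta)$.

Use the market (9) with $\varphi(Q)=\psi(Q-(n-1)x)$. It is an equilibrium for every battery to discharge $x$, and
$$
W(X)=\int_{-(n-1)x}^x\psi\le n(1+\delta)^3,\qquad W^*-W(X)\ge\int_{1+\delta}^{\bar s}\psi\ge(1-\delta)^2\ln\frac{\bar s}{2(1+\delta)} .
$$
Since $\ln\bar s=2\ln d-O(1)$, letting $d\to\infty$ and then $\delta\downarrow0$ completes the proof. ∎

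## Appendix B. Proofs for Section 5

*Proof of Theorem 3.* Write $k=k_f$. In a two-period market, parametrize the battery's policy by $z^{DA}=(x,-x)$ and $z^{RT}=k(y-x)(1,-1)$, where $y$ may depend on $D_1$.

*(a)* The degree $d$ of $P$ is odd and at least $3$, so $P'(u)\to\infty$ as $|u|\to\infty$. Let $D_1=D_2=1+k\epsilon$, where $\epsilon=\pm\sigma$ with equal probability. Choose $\sigma$ so large that $k\,\mathbb EP'(1+\epsilon)>4P'(1)$.

The generation levels are $a=(1-x,\,1+x)$ and $r=(1+\epsilon-y,\,1+\epsilon+y)$. By strict convexity of $C$, every policy with $y\not\equiv0$ costs more than no battery. Profit is
$$
x\,[P(1-x)-P(1+x)]+k\,\mathbb E\big[(y-x)\big(P(1+\epsilon-y)-P(1+\epsilon+y)\big)\big].
$$
This is a polynomial in $x$ and the two values of $y$. Its top-degree part is a positive multiple of $-x^{d+1}+k\,\mathbb E[xy^d-y^{d+1}]$. That form is negative away from the origin, because $xy^d\le(x^{d+1}+d\,y^{d+1})/(d+1)$. So a maximizer exists.

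Profit is nonpositive when $y\equiv0$. For a small constant $y\neq0$ and $x=2y$, it equals
$$
2\big(k\,\mathbb EP'(1+\epsilon)-4P'(1)\big)y^2+o(y^2)>0 .
$$
Every maximizer therefore has $y\not\equiv0$.

*(b)* Let $P(u)=u+\eta\max\{u,0\}$ with $0<\eta\le\kappa-1$. Set
$$
\gamma=6-3k+k^2,\qquad\gamma'=2k-3,\qquad J=2(\gamma-\gamma')>0 .
$$
Let $D_1=1+2\gamma$ and $D_2=1+k\epsilon$, where $\epsilon=\pm2J/\eta$ with equal probability. Then $y$ is deterministic, $a=(D_1-x,\,1+x)$, and $r=(D_1-y,\,1+\epsilon+y)$.

For every $u$, we have $|P(u)-u|\le\eta|u|$ and $|\mathbb EP(u+\epsilon)-u-J|\le\eta|u|$. Up to errors of order $\eta(1+x^2+y^2)$, the profit and the cost saving are therefore
$$
\Pi_0=2x(\gamma-x)+2k(y-x)(\gamma'-y),\qquad W_0=(1-k)(2\gamma x-x^2)+k(2\gamma'y-y^2).
$$
The quadratic $\Pi_0$ is strictly concave, with maximizer $(x,y)=(3,k)$. Hence profit maximizers exist for small $\eta$, and they converge to $(3,k)$ as $\eta\downarrow0$. At that point,
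$$
W_0=3(9-15k+6k^2-k^3).
$$
This expression is decreasing in $k$ and negative at $k=0.85$. For small $\eta$, every maximizer thus raises cost.

*(c)* Write $z^{DA}=X$ and $z^{RT}=k(Y-X)$ with $X,Y\in\mathcal Q$. Then $a=D-X$ and $r=D-Y$. Let $W$ and $\lambda$ be as in Section 2, so that $\lambda(Q)=P(D-Q)$. The cost saving is $(1-k)W(X)+kW(Y)$, whose supremum is $W^*$. By (2),
$$
W(X)+k\big(W(Y)-W(X)\big)\ge\lambda(X)\cdot X+k\,\lambda(Y)\cdot(Y-X).
$$
The left side is the cost saving and the right side is the profit. The battery can choose $Y=X$, so its optimal profit is at least $\pi:=\max_{q\in\mathcal Q}\lambda(q)\cdot q\ge0$. Inequality (12) below, with $\mathcal K=\mathcal Q$, gives $W^*\le(2+\frac12\ln\kappa)\pi$. ∎

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 4

Let $x$ maximize profit over $\mathcal K$, and let $\pi=\lambda(x)\cdot x$. By (2), $\pi\le W(x)$. For $y\in\mathcal K$ and $s\in(0,1]$, the policy $sy$ is feasible, so $\lambda(sy)\cdot y\le\pi/s$. If $\pi=0$, integrating gives $W^*=0$. Hence $\pi>0$.

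*(a)* For nonzero $y\in\mathcal K$, let $f(s)=W(sy/\|y\|)$ and $s_*=\min\{\|y\|,\sqrt{\pi/L}\}$. By (4),
$$
f(s_*)\le s_*f'(s_*)+Ls_*^2/2\le3\pi/2 .
$$
If $\|y\|>s_*$, the integration in (7) gives $f(\|y\|)-f(s_*)\le\pi(1+\ln\kappa)/2$. That integration uses $f'(s)\le\pi/s$ only for $s\le\|y\|$. Thus
$$
W^*\le\big(2+\tfrac12\ln\kappa\big)\pi, \tag{12}
$$
and (a) follows from $\pi\le W(x)$.

*(b)* Inequality (10) uses only that $P'\ge0$ between $u$ and $v$, so it holds on $I$ with $\Lambda=\Lambda_d$. If the coefficients are nonnegative and $u,v\ge0$, then $P'(u+s(v-u))\ge(1-s)^{d-1}P'(u)$. In that case (10) holds with $\Lambda=d+1$.

Let $\lambda=\lambda(x)$ and $H(h,h')=\sum_t\mathbb E[P'(D_t-x_t)h_th'_t]$. This form is positive semidefinite. By (2) and (10), inequality (11) holds at $X=x$ for $h\in\mathcal K-x$. For these $h$, optimality gives $\lambda\cdot h\le H(x,h)$. Taking $h=-x$ yields $H(x,x)\le\pi$.

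Suppose $y\in\mathcal K$ has $W(y)>W(x)$. Put $h=y-x$ and $u=\lambda\cdot h$. By (11), $0\le H(h,h)<\Lambda u$. Therefore
$$
u^2\le H(x,x)H(h,h)\le\pi\Lambda u,
$$
so $u\le\Lambda\pi$. The proof of Lemma 2(c) with $Z=0$ uses only the feasible deviations $sy$ for $s\in(0,1]$. It gives $W(y)-W(x)\le\pi\ln(1+\Lambda)\le W(x)\ln(1+\Lambda)$. ∎

### C.2. Proof of Theorem 5(a)

We show that marginal revenue is a positive constant across periods, and then compare savings period by period.

Let $x$ maximize profit. As in Appendix C.1, its profit is positive, so it charges in some period $i$ and discharges in some period $j$. Put $u_t=D_t-x_t$, and let $m_t=u_t^d-d\,u_t^{d-1}x_t$ be marginal revenue. Then $u_i>0$, $m_i>0$, $u_j<1$, and $m_j<1$.

If $u_t>0$ and $u_{t'}<1$, the battery can move some discharge from $t'$ to $t$, so optimality requires $m_t\le m_{t'}$. A period with $u_t=0$ would have $m_t=0<m_i$. A period with $u_t=1$ would have $m_t\ge1>m_j$. Both contradict this requirement. Hence every $u_t$ lies in $(0,1)$, and all $m_t$ equal a common value $\nu>0$.

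Let $\theta_t=x_t/u_t$. Then $\nu=u_t^d(1-d\theta_t)$ and $\theta_t\in[-1,1/d)$. Using balance, every feasible $y$ satisfies
$$
W(y)-W(x)\le\sum_t\tau_t\max_{v\ge0}\big\{C(u_t)-C(v)-\nu(u_t-v)\big\}=\sum_t\tau_tu_t^{d+1}\ell(\theta_t),
$$
while
$$
W(x)=\sum_t\tau_t\big(C(D_t)-C(u_t)-\nu x_t\big)=\sum_t\tau_tu_t^{d+1}w(\theta_t).
$$
Here
$$
\ell(\theta)=\frac{1+d(1-d\theta)^{(d+1)/d}}{d+1}-(1-d\theta),\qquad w(\theta)=\frac{(1+\theta)^{d+1}-1}{d+1}-\theta(1-d\theta).
$$
It suffices to prove $\ell\le(\rho_d-1)w$ on $[-1,1/d]$. Both functions vanish at $0$ together with their first derivatives. Moreover, $w''>0$ and
$$
\frac{\ell''(\theta)}{w''(\theta)}=\frac{(1-d\theta)^{-(d-1)/d}}{(1+\theta)^{d-1}+2}.
$$

*Discharging periods.* On $[0,1/d)$, the logarithmic derivative of this ratio is at least $\frac{d-1}{1-d\theta}-\frac{d-1}{1+\theta}\ge0$. The monotone form of l'Hôpital's rule, applied twice, shows that $\ell/w$ is nondecreasing on $(0,1/d]$. Its limit at $0$ is $1/3$. Its value at $1/d$ is $((1+1/d)^{d+1}-1)^{-1}=\rho_d-1$. This proves the claim for $\theta\ge0$ and shows that $\rho_d-1\ge1/3$.

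*Charging periods.* For $\theta\in[-1,0]$, put $z=(d-1)|\theta|$. Since $d\ge2$, Bernoulli's inequality gives $(1-d\theta)^{2(d-1)/d}\ge1+2z$ and $(1+\theta)^{d-1}\ge1-z$. Thus
$$
w''/\ell''\ge\sqrt{1+2z}\,\max\{3-z,\,2\}\ge3 .
$$
For $z\le1$, the last step holds because $(1+2z)(3-z)^2=9+z(12-11z+2z^2)\ge9$. For $z\ge1$, it holds because $2\sqrt3>3$. Integrating twice gives $\ell\le w/3\le(\rho_d-1)w$.

Finally, $\rho_d<e/(e-1)$ because $(d/(d+1))^{d+1}<1/e$. ∎

### C.3. Proof of Theorem 5(b)

Theorem 4(b), whose proof is unaffected by the weights $\tau_t$, gives $\mathrm{PoA}\le1+\ln(d+2)$.

For the lower bound, take $d\ge4$ and two periods of equal length. By homogeneity, we may replace the range $[0,1]$ with $[0,d]$. Let $D_1=0$ and $D_2=d/J$. The random variable $J$ has density $(j/d)^d/N$ on $[1,d]$ and an atom of mass $8d/N$ at $d$. The normalizing constant satisfies $N\le9d$.

A feasible policy charges a deterministic amount $s\in[0,1]$ and then discharges it. Profit is $s\varphi(s)$ and the cost saving is $\int_0^s\varphi$, where $\varphi(s)=\mathbb E(D_2-s)^d-s^d$. Explicitly,
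$$
N\varphi(s)=8d(1-s)^d+U(s)-Ns^d,
$$
where
$$
U(s)=\int_1^d\Big(1-\frac{sj}d\Big)^d\,dj=\frac d{d+1}\cdot\frac{(1-s/d)^{d+1}-(1-s)^{d+1}}s\le\min\Big\{d,\frac1s\Big\}.
$$

At $s=1/(d+1)$,
$$
Ns\varphi(s)\ge8\Big(\frac d{d+1}\Big)^{d+1}-\frac{9d}{(d+1)^{d+1}}>2 .
$$
For $s\ge4/d$, we have $Ns\varphi(s)\le8ds\,e^{-ds}+1\le32e^{-4}+1<2$. Every profit maximizer is therefore below $4/d$, and its saving is at most $(8+4)/N$.

The planner can choose $s=1/2$. Using $(1-s/d)^{d+1}\ge1-2s$ and $(1-s)^{d+1}\le e^{-ds}$,
$$
NW^*\ge\frac d{d+1}\int_{1/d}^{1/2}\frac{1-2s-e^{-ds}}s\,ds-\frac{9d}{2^{d+1}}=\ln d-O(1).
$$
Hence $\mathrm{PoA}\ge(\ln d-O(1))/12$. ∎
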